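# Weak Threshold for Phase Retrieval with Orthonormal Columns: a Frame Design Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a signal $x_\star\in\mathbb C^n$ from the moduli of $Ax_\star$, where $A\in\mathbb C^{m\times n}$ has orthonormal columns and $m/n=\delta$. For Haar distributed $A$, Ma, Dudeja, Xu, Maleki and Wang found that the spectral method needs $\delta>2$ to correlate with the signal, whereas $\delta>1$ suffices for Gaussian matrices. We ask whether orthonormal columns and equal row norms force the larger value. Our results are as follows.

- They do not. For every rational $\delta\in[5/4,2]$, and for some $\delta<5/4$, we construct such matrices for which a spectral method achieves positive correlation, even under small noise.
- Under shot noise with $\alpha$ photons per unknown, every estimator fails for every such matrix when $\delta<1+1/\alpha$.
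- When $\alpha\le1/6$, every estimator fails for every matrix with orthonormal columns, however many rows it has. The constant $1/6$ cannot be replaced by any number larger than $1$.

The two impossibility results assume neither randomness nor incoherence of $A$.

## I. Introduction

In phase retrieval one observes

$$y_i=|a_i^{\mathsf H}x_\star|,\qquad i=1,\dots,m,$$

or noisy versions of these numbers. The sensing matrix is $A=[a_1,\dots,a_m]^{\mathsf H}$. The quality of an estimate $\hat x$ is measured by

$$P^2(\hat x,x_\star)=\frac{|\hat x^{\mathsf H}x_\star|^2}{\|\hat x\|^2\|x_\star\|^2}.$$

*Weak recovery* means that $\mathbb E P^2$ stays bounded away from zero as $m,n\to\infty$. The standard estimator for this purpose is the spectral method [2], which returns the leading eigenvector of

$$D=A^{\mathsf H}\,\mathrm{diag}\{T_1,\dots,T_m\}\,A \tag{1}$$

for weights $T_i$ computed from the observations.

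For i.i.d. complex Gaussian matrices, weak recovery becomes possible at $\delta=1$, and the optimal weights are known [3]–[5]. Ma et al. [1] studied matrices with $A^{\mathsf H}A=I$, which describe lossless optical systems. For Haar distributed $A$ they derived the threshold $\delta_{\rm weak}=2$, and their simulations showed the same behavior for coded diffraction patterns and partial DFT matrices.

Subsequent work supports the value $2$. The predictions of [1] were proved in [6]. Dudeja, Ma and Maleki [7] showed that, for Haar matrices with $\delta<2$ and any positive level of Gaussian noise on the intensities, no estimator achieves weak recovery. Rotationally invariant ensembles were treated in [8], [9]. The noiseless threshold formula of [8] depends only on the singular values, and equals $2$ when they are all equal. Universality of linearized message passing for subsampled Hadamard matrices was proved in [10]. Also, exact recovery of almost every signal requires $m\ge2n$ for any matrix [11].

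This suggests a question. *Is the threshold $2$ the price of orthonormal columns, or only of the particular matrices that have been studied?* If the row norms are unrestricted, the question is trivial: one can oversample a small block of coordinates and apply the identity to the rest. The Fourier models of [1] exclude this, since their rows have equal norms, and the Haar model does so asymptotically. We therefore keep both properties and optimize over everything else.

We show that the threshold then drops below $5/4$ (Theorem 1). The construction groups the measurements into pentagons that almost close, and looks for violations of the polygon inequality. We then prove two limits that hold for all matrices in the class (Theorems 2 and 3). To our knowledge, these are the first impossibility results for weak recovery that apply to arbitrary tight frames.

Several ingredients come from earlier work. Our weights are a block version of the subset method of [12]. Linear dependencies among measurement vectors are exploited, at much higher redundancy, by the polarization method [13]. Our lower bounds expand a correlation by Gaussian integration by parts, in the spirit of the random walk representation of spin systems [14]. Lemma 5 is an elementary relative of Lieb's permanent inequality [15], and Lemma 7 adapts the permanent relaxation of Anari, Gurvits, Oveis Gharan and Saberi [16].

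We do not determine the optimal threshold exactly. In particular, our lower bounds need noise, and the noiseless optimum is only located in $[1,5/4)$.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For a multi-index $k\in\mathbb N^m$ we write $|k|=\sum_ik_i$, $k!=\prod_ik_i!$, $s^k=\prod_is_i^{k_i}$ and $\partial^k=\prod_i(\partial/\partial s_i)^{k_i}$. The $i$th unit multi-index is $e_i$. We set $\omega_q=e^{2\pi\mathrm i/q}$, and $\gamma$ is Euler's constant. "With high probability" means with probability tending to one.

## II. A Spectral Method Below the Haar Threshold

### A. Assumptions

**Assumption 1.** The signal $x_\star\sim\mathcal{CN}(0,I_n)$ is independent of $A$, and $A^{\mathsf H}A=I$.

We write $z=Ax_\star$. We call $A$ *balanced* if, in addition, $\|a_i\|^2=1/\delta$ for every $i$. Balanced matrices are the equal-norm tight frames.

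We call the observations $y$ *$\nu$-accurate* if both of the following hold:

- $y$ is conditionally independent of $(A,x_\star)$ given $z$;
- with high probability, $\big|y_i-|z_i|\big|>\nu$ for at most $\nu m$ indices $i$.

This covers noiseless observations, and sufficiently small additive Gaussian noise on amplitudes or intensities.

The *shot noise model with budget $\alpha$* consists of conditionally independent counts

$$N_i\sim\mathrm{Poisson}(\alpha|z_i|^2),\qquad i=1,\dots,m. \tag{2}$$

The expected total count is $\alpha n$, whatever the value of $m$. The variables $y_i=\sqrt{N_i/\alpha}$ satisfy $\mathbb E[(y_i-|z_i|)^2\mid z]\le1/\alpha$. By the Markov and Hoeffding inequalities, they are $\nu$-accurate when $\alpha\ge2\nu^{-3}$.

### B. The construction and its performance

Fix integers $M\ge6$ and $J$ with $5M/2\le J\le4M+1$. Set $M_0=1$, and choose integers $M_1,\dots,M_4\in[M/2,M]$ with sum $J-1$. Let $n=Jr$ and $m=5Mr$, where $r\to\infty$.

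Split $x\in\mathbb C^n$ into $J$ pieces $x^{(j,k)}\in\mathbb C^r$, with $0\le j\le4$ and $0\le k<M_j$. Let $H_0,\dots,H_{M-1}$ be independent $r\times r$ Haar unitaries. Index the rows by triples $(u,b,c)$ with $0\le u<M$, $1\le b\le r$ and $0\le c\le4$. Define

$$(Ax)_{u,b,c}=\frac1{\sqrt{5M}}\sum_{j=0}^4\sum_{k=0}^{M_j-1}\omega_5^{cj}\,\omega_M^{uk}\,\big(H_ux^{(j,k)}\big)_b . \tag{3}$$

Orthogonality of characters gives $A^{\mathsf H}A=I$, and each row has squared norm $J/(5M)$. Hence $A$ is balanced with $\delta=5M/J$.

The five rows that share $(u,b)$ form a *pentagon*. With $\tau=600\sqrt{5/M}$, define its flag by

$$B_{u,b}=\mathbb I\Big(y_{u,b,0}-\sum_{c=1}^4y_{u,b,c}>2\tau\Big).$$

In (1) we use the weights

$$T_{u,b,0}=B_{u,b},\qquad T_{u,b,c}=-M^2\quad(c=1,\dots,4). \tag{4}$$

**Theorem 1 (Weak recovery below $5/4$).** There is an absolute constant $M_\star$ with the following property. Let $M\ge M_\star$, let $A$ be given by (3), and suppose that $y$ is $\frac1{5M}$-accurate. Let $\hat x$ be an eigenvector for the largest eigenvalue of (1) with the weights (4). Then, with high probability,

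$$P^2(\hat x,x_\star)\ge\frac1{10J}.$$

The admissible ratios $\delta=5M/J$ include every rational number in $[5/4,2]$, and also $5M/(4M+1)<5/4$.

The proof is in Appendix A.

**Remark 1.** The theorem extends to any deterministic signal with $\|x_\star\|^2/n\to1$ if $A$ is replaced by $AU$, with $U$ an independent Haar unitary. Indeed, $Ux_\star=(\|x_\star\|/\|g\|)\,g$ for some $g\sim\mathcal{CN}(0,I)$. The scalar factor is a function of $Ag$ and tends to one. So $\nu/2$-accurate observations of $AUx_\star$ are $\nu$-accurate observations of $Ag$.

### C. Discussions

Let $v=x_\star^{(0,0)}$. Summing (3) over $c$ leaves only the term $j=0$:

$$\zeta_{u,b}:=\sum_{c=0}^4z_{u,b,c}=\sqrt{5/M}\,(H_uv)_b. \tag{5}$$

The five complex numbers are thus the sides of a pentagon that closes up to a small gap, and the gaps depend only on $v$. If one side is longer than the other four together, the excess is a lower bound on $|\zeta_{u,b}|$. A flag therefore certifies that $|(H_uv)_b|$ is large.

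A flag occurs when the pentagon is nearly flat, which confines three angles to windows of width about $M^{-1/4}$. This yields on the order of $Mr\cdot M^{-3/4}=M^{1/4}r$ flags. For large $M$, that is many more than the dimension $r$ of $v$. The same count for $q$-gons gives $M^{(6-q)/4}r$ flags at ratio about $q/(q-1)$, so five is the largest number of sides for which this argument works.

Our setting differs from [1] in two ways. The rows within a pentagon have correlation of order one, and a weight depends on five observations instead of one. By [7], changing the estimator alone could not lower the threshold. The constant $M_\star$ from our proof is very large, so Theorem 1 locates a threshold and is not a practical design.

## III. Limits on the Design of $A$

We now turn to two questions about the shot noise model (2).

- **(Q.1)** Can balanced matrices bring the threshold down to $1$?
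- **(Q.2)** Can additional rows compensate for a small photon budget?

Both are answered by bounding

$$\chi=\frac1n\,\mathbb E\,\big\|\mathbb E[x_\star x_\star^{\mathsf H}\mid N]\big\|_F^2 .$$

Here $A$ is deterministic. Random matrices are covered by conditioning on them.

**Lemma 1.** Every estimator satisfies $\mathbb EP^2(\hat x,x_\star)\le6\sqrt{\chi/n}$.

*Proof.* Normalize $\|\hat x\|=1$. Conditioning on $N$ gives $\mathbb E|\hat x^{\mathsf H}x_\star|^2\le\sqrt{n\chi}$. Chebyshev's inequality gives $\mathbb P(\|x_\star\|^2<n/2)\le4/n$. Hence $\mathbb EP^2\le2\sqrt{\chi/n}+4/n$. Finally, $\chi\ge1$ by Jensen's inequality. ∎

**Theorem 2 (Measurements versus photons).** Suppose that $A^{\mathsf H}A=I$ and $\|a_i\|^2\ge1/\delta$ for all $i$, as holds for a balanced matrix. If $\delta<1+1/\alpha$, then

$$\chi\le\frac{1+2\alpha}{(1+\alpha)\big(1-\alpha(\delta-1)\big)}.$$

Consequently every estimator has $\mathbb EP^2=O(n^{-1/2})$.

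**Theorem 3 (Minimum photon budget).**

(i) If $\alpha\le1/6$, then $\chi\le10$ for every $m$ and every $A$ with $A^{\mathsf H}A=I$. Consequently every estimator has $\mathbb EP^2\le19/\sqrt n$.

(ii) If $\alpha>1$, there are balanced matrices with $m=n^4$ and an estimator for which $P^2\to(\alpha-1)/(\alpha+1)$ in probability.

Theorems 2 and 3(i) are proved in Section IV, and Theorem 3(ii) in Appendix D.

To summarize, let $\delta_\star(\alpha)$ be the infimum of the ratios at which some sequence of balanced matrices allows weak recovery. Then

$$\delta_\star(\alpha)=\infty\ \text{ for }\alpha\le\tfrac16,\qquad \delta_\star(\alpha)\ge1+\tfrac1\alpha\ \text{ for all }\alpha,\qquad \delta_\star(\alpha)<\tfrac54\ \text{ for large }\alpha .$$

**Remark 2.** The lower bounds also cover the model $y=|Ax_\star+\sigma w|$ with $w\sim\mathcal{CN}(0,I)$. Given $z$, the variable $y_i^2/\sigma^2$ can be generated as $\mathrm{Gamma}(1+N_i)$ with $\alpha=\sigma^{-2}$. Balanced matrices therefore need $\delta\ge1+\sigma^2$.

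**Remark 3 (Pure state tomography).** Suppose that $K\le\kappa n$ copies of a uniformly random pure state in $\mathbb C^n$ are each measured with the same finite POVM, where $\kappa<1/6$ is fixed. Then every estimator has expected fidelity $O(n^{-1/2})$.

To see this, refine the POVM into rank-one elements $a_ia_i^{\mathsf H}$. In (2) with $\alpha=1/6$, the total count exceeds $K$ with probability $1-O(1/n)$. Given that count, the photons are i.i.d. outcomes for the state $x_\star/\|x_\star\|$. So Theorem 3(i) applies.

In contrast, joint measurements attain fidelity $(K+1)/(K+n)$ [17]. Related non-adaptive lower bounds, for purity estimation, appear in [18].

**Remark 4.** Theorem 3(i) requires that $A$ be chosen in advance: two adaptive rounds achieve weak recovery at every $\alpha>0$. First use $A=I$ with budget $\alpha/2$. The coordinates that receive exactly $\ell$ photons form a positive fraction of all coordinates, and their mean energy tends to $(\ell+1)/(1+\alpha/2)$. Next apply the matrix of Remark 1 to these coordinates, dropping fewer than $J$ of them for divisibility, and apply the identity elsewhere. For large $\ell$, the remaining budget $\alpha/2$ gives the accuracy needed in Theorem 1.

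## IV. An Exact Recursion for the Posterior

### A. Preliminaries

We may delete zero rows of $A$. In this section $x\sim\mathcal{CN}(0,I)$ and $s_i=|a_i^{\mathsf H}x|^2$. For $k\in\mathbb N^m$ define

$$\Phi_k(x)=\prod_i(a_i^{\mathsf H}x)^{k_i},\qquad Z(k)=\frac{\mathbb E|\Phi_k|^2}{k!},\qquad F(k)=\frac{\mathbb E[|\Phi_k|^2xx^{\mathsf H}]}{k!}.$$

Note that $|\Phi_k|^2=s^k$. Put $t=\alpha/(1+\alpha)$. Since $\sum_is_i=\|x\|^2$, rescaling the Gaussian integral gives

$$\mathbb P(N=k)=(1-t)^nt^{|k|}Z(k),\qquad \mathbb E[x_\star x_\star^{\mathsf H}\mid N=k]=\frac{F(k)}{(1+\alpha)Z(k)}. \tag{6}$$

We will use three standard facts.

**Lemma 2.** The monomials $x^\beta$, $\beta\in\mathbb N^n$, are orthogonal, and $\mathbb E|x^\beta|^2=\beta!$.

**Lemma 3 (Charlier expansion).** Let $f:\mathbb N^m\to\mathbb C$ have finite support. For $s\in\mathbb R_+^m$, let $\phi(s)=\mathbb E[f(N)\mid s]$, where the $N_i\sim\mathrm{Poisson}(\alpha s_i)$ are independent. Then

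$$\mathbb E[|f(N)|^2\mid s]=\sum_{h\in\mathbb N^m}\alpha^{-|h|}\frac{s^h}{h!}|\partial^h\phi(s)|^2 .$$

**Lemma 4 (Integration by parts).** Let $\phi(s)$ be a polynomial times $e^{-\kappa\sum_is_i}$, where $\kappa\ge0$. Then

$$\mathbb E[\phi\,xx^{\mathsf H}]=\mathbb E[\phi]\,I+\sum_ia_ia_i^{\mathsf H}\,\mathbb E[\partial_i\phi\;xx^{\mathsf H}].$$

*Proof.* Apply $\mathbb E[x_pg]=\mathbb E[\partial g/\partial\bar x_p]$ to $g=\bar x_q\phi$, and use $\partial s_i/\partial\bar x_p=(a_i)_p\,a_i^{\mathsf H}x$. ∎

The next lemma is the only place where the row norms enter.

**Lemma 5.** $Z(k+e_i)\ge\|a_i\|^2Z(k)$.

*Proof.* Rotate coordinates so that $a_i^{\mathsf H}x=\|a_i\|x_1$. Every monomial $x^\beta$ of $\Phi_k$ has $\beta_1\ge k_i$. By Lemma 2, $\mathbb E|x_1\Phi_k|^2\ge(k_i+1)\,\mathbb E|\Phi_k|^2$. Multiply by $\|a_i\|^2/(k+e_i)!$. ∎

### B. Proof of Theorem 2

Lemma 4 with $\phi=s^k/k!$ gives the recursion

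$$F(k)-Z(k)I=\sum_{i:\,k_i\ge1}a_ia_i^{\mathsf H}F(k-e_i).$$

Since $A^{\mathsf H}$ is a contraction, and $Z(k)\ge Z(k-e_i)/\delta$ by Lemma 5,

$$\frac{\|F(k)-Z(k)I\|_F^2}{Z(k)}\le\delta\sum_{i:\,k_i\ge1}\frac{\|a_i^{\mathsf H}F(k-e_i)\|^2}{Z(k-e_i)}.$$

Multiply by $(1-t)^nt^{|k|}$, sum over $k$, and use $\sum_i\|a_i^{\mathsf H}F\|^2=\|F\|_F^2$. With $X=F(N)/Z(N)$, the result is

$$\mathbb E\|X-I\|_F^2\le t\delta\;\mathbb E\|X\|_F^2 .$$

By (6), $\mathbb EX=(1+\alpha)I$ and $\mathbb E\|X\|_F^2=(1+\alpha)^2n\chi<\infty$. The left side therefore equals $\mathbb E\|X\|_F^2-(1+2\alpha)n$. Rearranging, and using $1-t\delta=(1-\alpha(\delta-1))/(1+\alpha)$, proves the theorem. ∎

### C. Proof of Theorem 3(i)

Lemma 5 is too weak when the rows are short, so we iterate Lemma 4 instead. Let $C_k$ be the coefficient of $w^k$ in $(\sum_iw_ia_ia_i^{\mathsf H})^{|k|}$. Equivalently,

$$C_0=I,\qquad C_k=\sum_{i:\,k_i\ge1}a_ia_i^{\mathsf H}C_{k-e_i}. \tag{7}$$

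Let $f$ and $\phi$ be as in Lemma 3, so that $\phi=e^{-\alpha\sum_is_i}Q(s)$ for a polynomial $Q$. Put $\mathcal D=\sum_ia_ia_i^{\mathsf H}\partial_i$. Applying Lemma 4 $K$ times gives

$$\mathbb E[\phi\,xx^{\mathsf H}]=\sum_{|k|<K}\mathbb E[\partial^k\phi]\,C_k+\mathbb E[(\mathcal D^K\phi)\,xx^{\mathsf H}].$$

Because $A^{\mathsf H}A=I$, we have $\mathcal D^K\phi=e^{-\alpha\sum_is_i}(\mathcal D-\alpha I)^KQ$. Moreover, $\mathcal D^jQ=0$ for $j>\deg Q$. The remainder is thus $O(K^{\deg Q}\alpha^K)$, which tends to zero. Hence

$$\mathbb E[f(N)\,x_\star x_\star^{\mathsf H}]=\sum_k\mathbb E[\partial^k\phi]\,C_k. \tag{8}$$

The two factors in (8) are controlled by the following lemmas, proved in Appendices B and C.

**Lemma 6.** Let $\theta=(\sqrt7-1)^2$. If $\alpha\le1/6$, then

$$\sum_k\theta^{|k|}Z(k)\,|\mathbb E\,\partial^k\phi|^2\le\mathbb E|f(N)|^2 .$$

**Lemma 7.** Let $\rho=e^{1+\gamma}/2$. For every $K\ge0$,

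$$\sum_{|k|=K}\frac{\|C_k\|_F^2}{Z(k)}\le\rho^Kn .$$

Now let $f$ be matrix valued with finite support. Apply (8) and Lemma 6 entry by entry, followed by the Cauchy–Schwarz inequality and Lemma 7:

$$\big|\mathbb E\,\mathrm{Tr}\big(f(N)^{\mathsf H}x_\star x_\star^{\mathsf H}\big)\big|^2\le\mathbb E\|f(N)\|_F^2\cdot n\sum_{K\ge0}(\rho/\theta)^K .$$

Such functions are dense in $L^2$, so $\chi\le(1-\rho/\theta)^{-1}$. Since $\rho<2.43$ and $\theta>2.7$, we obtain $\chi\le10$. ∎

## V. Conclusions

Orthonormal columns and equal row norms do not force the weak threshold $2$. A spectral method can work with fewer than $5n/4$ measurements. Under shot noise, however, no balanced design reaches the ratio $1$. The number of photons needed by the best column-orthonormal matrix lies between $n/6$ and $(1+o(1))n$.

Three questions remain open: whether the noiseless optimum is strictly larger than $1$, whether the sharp photon budget is $\alpha=1$, and whether weights of the form $T_i=\mathcal T(y_i)$ can succeed below $2$ for some balanced matrix.

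## Appendix A. Proof of Theorem 1

We take $M_\star$ large enough that $\tau\le1$. Throughout, $M$ is fixed and $r\to\infty$. Let $S$ be the number of flagged pentagons, and put $p=S/(Mr)$. With $B_u=\mathrm{diag}\{B_{u,1},\dots,B_{u,r}\}$, define a seminorm on $\mathbb C^r$ by

$$\|w\|_B^2=\frac1M\sum_u\|B_uH_uw\|^2 .$$

Let $\bar v=v/\|v\|$. We show that this seminorm is large at $\bar v$ and small on $v^\perp$, and then locate the leading eigenvector.

### A. The number of flags

Condition on the $H_u$ and fix one pentagon, with entries $z_0,\dots,z_4$. Let $\zeta=\sum_cz_c$ and $\Delta=|z_0|-\sum_{c\ge1}|z_c|$. We claim that

$$\mathbb P(\Delta>3\tau)\ge\kappa M^{-3/4} \tag{9}$$

for an absolute constant $\kappa>0$.

By (3), $z_c=5^{-1/2}\sum_j\omega_5^{cj}g_j$ with independent $g_j\sim\mathcal{CN}(0,M_j/M)$. In particular, $\zeta/\tau\sim\mathcal{CN}(0,600^{-2})$. The vector $(z_c-\zeta/5)_{c=1}^4$ is a fixed invertible linear image of $(g_1,\dots,g_4)$, whose variances lie in $[1/2,1]$. Therefore, when $|\zeta|\le5$, the conditional density of $(z_1,\dots,z_4)$ given $\zeta$ is bounded below by an absolute constant on $\{\max_{c\ge1}|z_c|\le2\}$.

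Write $z_1=|z_1|e^{\mathrm i\varphi}$ and consider the event

$$1\le|z_c|\le2\ \ (1\le c\le4),\qquad|\arg(z_c/z_1)|\le\sqrt{\tau/3}\ \ (2\le c\le4),\qquad\big|\zeta+\tfrac92\tau e^{\mathrm i\varphi}\big|<\tfrac\tau2 .$$

The first two conditions define a set whose volume is a constant times $\tau^{3/2}$. For each $\varphi$, the disc in the third condition lies in $\{|\zeta|\le5\}$. Its probability under the law of $\zeta$ is positive and independent of $\varphi$ and $M$. So the event has probability at least $\kappa M^{-3/4}$. On this event, $\cos\vartheta\ge1-\vartheta^2/2$ gives

$$|z_0|\ge\mathrm{Re}\Big[e^{-\mathrm i\varphi}\Big(\sum_{c\ge1}z_c-\zeta\Big)\Big]>\sum_{c\ge1}|z_c|-\tau+4\tau .$$

This proves (9).

Call a pentagon *clean* if its five observation errors are all at most $1/(5M)$. With high probability, at most $r$ pentagons are not clean. Since $1/M\le\tau$, a clean pentagon with $\Delta>3\tau$ is flagged.

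For each fixed $u$, the $r$ vectors $(z_{u,b,c})_c$ are i.i.d. Enlarge $M_\star$ so that $\kappa M^{-3/4}\ge102/M$. The law of large numbers then gives, with high probability,

$$p\ge100/M. \tag{10}$$

Conversely, a clean flagged pentagon has $|\zeta|\ge\Delta>\tau$, and so $|(H_uv)_b|>600$ by (5). By (10), there are at least $S-r\ge0.99S$ such pentagons. Since $\|v\|^2/r\to1$, with high probability

$$\|\bar v\|_B\ge590\sqrt p. \tag{11}$$

### B. The directions orthogonal to $v$

We prove that, with high probability,

$$\|w\|_B\le2.5\sqrt p\,\|w\|\qquad\text{for all }w\perp v. \tag{12}$$

Let $\xi_{u,j}=M_j^{-1/2}\sum_k\omega_M^{uk}x_\star^{(j,k)}$, and let $\Pi_u$ be the projection onto the span of $\xi_{u,0},\dots,\xi_{u,4}$. The Gram matrix of the $J$ pieces of $x_\star$, divided by $r$, tends to $I$. Hence $\Pi_u=r^{-1}\sum_j\xi_{u,j}\xi_{u,j}^{\mathsf H}+o(1)$ in operator norm. Averaging over $u$ gives, uniformly over unit vectors $w\perp v$,

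$$\frac1M\sum_u\|\Pi_uw\|^2=\sum_{j=1}^4\frac1{rM_j}\sum_k\big|w^{\mathsf H}x_\star^{(j,k)}\big|^2+o(1)\le\frac3M. \tag{13}$$

It remains to bound

$$W=\frac1M\sum_u(I-\Pi_u)H_u^{\mathsf H}B_uH_u(I-\Pi_u).$$

Condition on $x_\star$, on all the $H_u\Pi_u$, and on $y$. The first two determine $z$, and $y$ is conditionally independent of $(A,x_\star)$ given $z$. So the maps $H_u(I-\Pi_u)$ remain independent, uniformly random isometries between fixed subspaces of dimension $r-5$.

Let $g$ be a standard Gaussian vector in the range of $H_u(I-\Pi_u)$. Jensen's inequality with respect to $\|g\|^2$ gives

$$\mathbb E\exp\Big(\frac{r-5}2\,\frac{\|B_ug\|^2}{\|g\|^2}\Big)\le\mathbb E\exp\big(\tfrac12\|B_ug\|^2\big)\le2^{\mathrm{rank}B_u}.$$

For each fixed unit vector $w$ it follows that $\mathbb E\exp\big(\frac{(r-5)M}2w^{\mathsf H}Ww\big)\le2^S$. The exponent therefore exceeds $S+5r$ with probability at most $e^{-5r}$.

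Take a $1/4$-net of the unit sphere with at most $81^r$ points. The norm $\|W\|$ is at most twice the maximum of the quadratic form on this net. Since $81<e^5$, a union bound and (10) give, with high probability,

$$\|W\|\le\frac{4(S+5r)}{(r-5)M}\le5.25\,p .$$

Combining this with (13) and (10), every unit vector $w\perp v$ satisfies $\|w\|_B\le(\sqrt{5.25}+\sqrt{0.03})\sqrt p$. This proves (12).

### C. The leading eigenvector

For $w\in\mathbb C^r$, let $\iota(w)\in\mathbb C^n$ have pieces $x^{(j,0)}=w/\sqrt5$ for $0\le j\le4$, and all other pieces zero. The map $\iota$ is an isometry, and

$$(A\iota(w))_{u,b,c}=\mathbb I(c=0)\,(H_uw)_b/\sqrt M .$$

Thus $\iota(w)^{\mathsf H}D\,\iota(w)=\|w\|_B^2$. In particular, the largest eigenvalue of $D$ is at least $\|\bar v\|_B^2$.

Normalize $\|\hat x\|=1$ and write $\hat x=\iota(w)+x'$, with $x'$ orthogonal to the range of $\iota$. The rows with $c=0$ carry the energy

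$$\sum_{u,b}|(A\hat x)_{u,b,0}|^2=\frac15\sum_k\Big\|\sum_{j:\,M_j>k}\hat x^{(j,k)}\Big\|^2\le\|w\|^2+\frac45\|x'\|^2 .$$

Here the term $k=0$ equals $\|w\|^2$, and each inner sum with $k\ge1$ has at most four terms. The other rows therefore carry energy at least $\|x'\|^2/5$. It follows that

$$\|\bar v\|_B^2\le\hat x^{\mathsf H}D\hat x\le\min\big\{1,(\|w\|_B+\|x'\|)^2\big\}-\frac{M^2}5\|x'\|^2 .$$

Hence $\|x'\|\le\sqrt5/M\le0.23\sqrt p$ and $\|\bar v\|_B\le\|w\|_B+\|x'\|$.

Write $w=\eta\bar v+w'$ with $w'\perp v$. By (12), $(1-|\eta|)\|\bar v\|_B\le2.73\sqrt p$. Then (11) gives $|\eta|\ge0.995$, and so $\|w'\|\le0.1$.

Finally, let $\tilde v=5^{-1/2}\sum_jx_\star^{(j,0)}$, so that $\hat x^{\mathsf H}x_\star=w^{\mathsf H}\tilde v+x'^{\mathsf H}x_\star$. We have $\|\tilde v\|^2/r\to1$, $\bar v^{\mathsf H}\tilde v/\sqrt r\to5^{-1/2}$ and $\|x_\star\|^2/r\to J$. The condition $\tau\le1$ implies $\sqrt{5J}/M<0.004$. Therefore

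$$\frac{|\hat x^{\mathsf H}x_\star|}{\sqrt r}\ge\frac{0.995}{\sqrt5}-0.1-0.004-o(1)>\frac13 .$$

This gives $P^2\ge1/(10J)$ with high probability. ∎

## Appendix B. Proof of Lemma 6

Fix $k$, and write $\Phi=\Phi_k=\sum_\beta c_\beta x^\beta$ and $g(x)=(\partial^k\phi)(s)$. Let $\partial_x^\beta$ denote holomorphic Wirtinger derivatives, and set $\Phi^*(w)=\sum_\beta\bar c_\beta w^\beta$.

Since $\Phi$ is homogeneous, Lemma 2 shows that $\Phi^*(\partial_x)\Phi$ is the constant $\mathbb E|\Phi|^2$. Gaussian integration by parts moves $\partial/\partial x_p$ onto the other factor as $\bar x_p-\partial/\partial x_p$. Multiplication by $\bar x_p$ commutes with holomorphic derivatives, so Taylor's formula gives

$$\mathbb E|\Phi|^2\cdot\mathbb Eg=\mathbb E\big[\Phi\cdot\Phi^*(\bar x-\partial_x)g\big]=\sum_\beta\frac{(-1)^{|\beta|}}{\beta!}\,\mathbb E\big[\overline{\partial_x^\beta\Phi}\cdot\Phi\,\partial_x^\beta g\big]. \tag{14}$$

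Let $\lambda>0$. By Lemma 2 and the binomial theorem,

$$\sum_\beta\frac{\lambda^{|\beta|}}{\beta!}\,\mathbb E|\partial_x^\beta\Phi|^2=(1+\lambda)^{|k|}\,\mathbb E|\Phi|^2. \tag{15}$$

Write $z_i=a_i^{\mathsf H}x$, and note that holomorphic derivatives annihilate $\bar z_i$. The tensor of $q$th holomorphic derivatives of $g$ is therefore $(A^{\mathsf T})^{\otimes q}$ applied to the tensor with entries $\bar z_{i_1}\cdots\bar z_{i_q}\,\partial_{i_1}\cdots\partial_{i_q}\partial^k\phi$. As $A^{\mathsf T}$ is a contraction,

$$\sum_{|\beta|=q}\frac{|\partial_x^\beta g|^2}{\beta!}\le\sum_{|l|=q}\frac{s^l\,|\partial^{k+l}\phi|^2}{l!}. \tag{16}$$

Apply the Cauchy–Schwarz inequality to (14) with weights $\lambda^{\pm|\beta|}$. Using (15), (16) and $|\Phi|^2=s^k$, we get

$$Z(k)\,|\mathbb E\,\partial^k\phi|^2\le(1+\lambda)^{|k|}\sum_l\lambda^{-|l|}\,\frac{\mathbb E\big[s^{k+l}|\partial^{k+l}\phi|^2\big]}{k!\,l!}.$$

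Multiply by $\theta^{|k|}$, sum over $k$, and collect the terms with $k+l=h$:

$$\sum_k\theta^{|k|}Z(k)\,|\mathbb E\,\partial^k\phi|^2\le\sum_h\big(\theta(1+\lambda)+\lambda^{-1}\big)^{|h|}\,\frac{\mathbb E\big[s^h|\partial^h\phi|^2\big]}{h!}.$$

For $\lambda=\theta^{-1/2}$, the quantity in parentheses is $\theta+2\sqrt\theta=6\le1/\alpha$. Lemma 3 completes the proof. ∎

## Appendix C. Proof of Lemma 7

For positive definite $\Sigma$, define

$$\Psi_k(\Sigma)=\sum_ik_i\log(a_i^{\mathsf H}\Sigma a_i)+\log\det\Sigma-\mathrm{Tr}\,\Sigma+n .$$

This function is strictly concave, and it tends to $-\infty$ at infinity and at the boundary of the cone. Let $\Sigma_k$ be its maximizer, and put $R(k)=\exp\Psi_k(\Sigma_k)$. Then $R(0)=1$. For the $k$ under consideration, write $d_i=a_i^{\mathsf H}\Sigma_ka_i$. Stationarity reads

$$\sum_i\frac{k_i}{d_i}\,a_ia_i^{\mathsf H}=I-\Sigma_k^{-1}\preceq I. \tag{17}$$

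*Step 1: comparing $Z$ with $R$.* Under $\mathcal{CN}(0,\Sigma)$, the mean of $\log s_i$ is $\log(a_i^{\mathsf H}\Sigma a_i)-\gamma$. The relative entropy of this law with respect to $\mathcal{CN}(0,I)$ is $\mathrm{Tr}\,\Sigma-n-\log\det\Sigma$. Changing measure and applying Jensen's inequality therefore gives

$$k!\,Z(k)=\mathbb E\,s^k\ge e^{-\gamma|k|}R(k). \tag{18}$$

*Step 2: removing one photon.* We claim that

$$R(k-e_i)\le\frac e2\cdot\frac{R(k)}{d_i}\qquad\text{whenever }k_i\ge1. \tag{19}$$

For $\Sigma\succ0$, put $\mu_j=a_j^{\mathsf H}\Sigma a_j/d_j$ and $Y=\Sigma_k^{-1/2}\Sigma\Sigma_k^{-1/2}$. Let $\psi(\mu)=\mu-1-\log\mu$, which is convex and nonnegative. The equality in (17) yields

$$\Psi_k(\Sigma_k)-\Psi_k(\Sigma)=\sum_jk_j\psi(\mu_j)+\mathrm{Tr}\,\psi(Y).$$

The number $\mu_i$ is a Rayleigh quotient of $Y$, so $\mathrm{Tr}\,\psi(Y)\ge\psi(\mu_i)$. The right side is thus at least $2\psi(\mu_i)$. Hence

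$$\Psi_{k-e_i}(\Sigma)=\Psi_k(\Sigma)-\log(d_i\mu_i)\le\log\frac{R(k)}{d_i}+\log\mu_i-2\mu_i+2 .$$

The last three terms sum to at most $1-\log2$, which proves (19).

*Step 3: induction on $K$.* By (17), the matrix with columns $\sqrt{k_i/d_i}\,a_i$ is a contraction. Applying this to (7) gives

$$\|C_k\|_F^2\le\sum_{i:\,k_i\ge1}\frac{d_i}{k_i}\,\|a_i^{\mathsf H}C_{k-e_i}\|^2 .$$

Together with (19), this implies

$$\frac{k!\,\|C_k\|_F^2}{R(k)}\le\frac e2\sum_{i:\,k_i\ge1}\frac{(k-e_i)!\,\|a_i^{\mathsf H}C_{k-e_i}\|^2}{R(k-e_i)}.$$

Sum over $|k|=K$ and use $A^{\mathsf H}A=I$. By induction,

$$\sum_{|k|=K}\frac{k!\,\|C_k\|_F^2}{R(k)}\le(e/2)^Kn .$$

The lemma now follows from (18). ∎

## Appendix D. Proof of Theorem 3(ii)

We use the following case of the spiked matrix transition [19]. Consider the sample covariance matrix of $K$ independent $\mathcal{CN}(0,I+\xi\xi^{\mathsf H})$ vectors, where $\|\xi\|=1$ and $K/n\to\alpha>1$. Its top eigenvalue is separated from the others by a positive limiting gap. The squared overlap of its leading eigenvector with $\xi$ tends to $(\alpha-1)/(\alpha+1)$.

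Let $A$ be a stack of $n^3$ independent $n\times n$ Haar unitaries, scaled by $n^{-3/2}$. Condition on $x_\star$ and put $\xi=x_\star/\|x_\star\|$. The photon totals of the blocks are independent $\mathrm{Poisson}(\alpha\|x_\star\|^2/n^3)$ variables, independent of the unitaries. With high probability no block receives two photons, and the overall count $K$ satisfies $K/n\to\alpha$.

Given such block totals, the $K$ normalized measurement vectors that register a photon are i.i.d. Their density with respect to the uniform law on the sphere is $w\mapsto n|w^{\mathsf H}\xi|^2$. Multiply each by the square root of an independent $\mathrm{Gamma}(n+1)$ variable, and collect the results as the columns of a matrix $G$.

Each column then has density $g\mapsto|g^{\mathsf H}\xi|^2$ with respect to $\mathcal{CN}(0,I)$. So $(I-\xi\xi^{\mathsf H})G$ is standard Gaussian on $\xi^\perp$ and independent of the row $\xi^{\mathsf H}G$. That row has squared norm $(2+o(1))K$.

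By unitary invariance, the law of $GG^{\mathsf H}$ depends on this row only through its norm. Hence $GG^{\mathsf H}/K$ can be coupled with the spiked sample covariance matrix above, up to an error $o(1)$ in operator norm. Because of the eigenvalue gap, its leading eigenvector has the same limiting overlap. ∎

## References

[1] J. Ma, R. Dudeja, J. Xu, A. Maleki, and X. Wang, "Spectral method for phase retrieval: an expectation propagation perspective," arXiv:1903.02505, 2019.

[2] P. Netrapalli, P. Jain, and S. Sanghavi, "Phase retrieval using alternating minimization," *NeurIPS*, 2013.

[3] Y. M. Lu and G. Li, "Phase transitions of spectral initialization for high-dimensional non-convex estimation," *Inf. Inference*, 2020.

[4] M. Mondelli and A. Montanari, "Fundamental limits of weak recovery with applications to phase retrieval," *Found. Comput. Math.*, 2019.

[5] W. Luo, W. Alghamdi, and Y. M. Lu, "Optimal spectral initialization for signal recovery with applications to phase retrieval," *IEEE Trans. Signal Process.*, 2019.

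[6] R. Dudeja, M. Bakhshizadeh, J. Ma, and A. Maleki, "Analysis of spectral methods for phase retrieval with random orthogonal matrices," *IEEE Trans. Inf. Theory*, 2020.

[7] R. Dudeja, J. Ma, and A. Maleki, "Information theoretic limits for phase retrieval with subsampled Haar sensing matrices," arXiv:1910.11849, 2019.

[8] A. Maillard, B. Loureiro, F. Krzakala, and L. Zdeborová, "Phase retrieval in high dimensions: statistical and computational phase transitions," arXiv:2006.05228, 2020.

[9] Y. Zhang, H. C. Ji, R. Venkataramanan, and M. Mondelli, "Optimal estimation in orthogonally invariant generalized linear models: spectral initialization and approximate message passing," arXiv:2602.09240, 2026.

[10] R. Dudeja and M. Bakhshizadeh, "Universality of linearized message passing for phase retrieval with structured sensing matrices," *IEEE Trans. Inf. Theory*, 2022.

[11] Z. Xu, "The minimum number of measurements for almost-everywhere complex phase retrieval," arXiv:2608.15003, 2026.

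[12] G. Wang, G. B. Giannakis, and Y. C. Eldar, "Solving systems of random quadratic equations via truncated amplitude flow," *IEEE Trans. Inf. Theory*, 2018.

[13] B. Alexeev, A. S. Bandeira, M. Fickus, and D. G. Mixon, "Phase retrieval with polarization," *SIAM J. Imaging Sci.*, 2014.

[14] D. Brydges, J. Fröhlich, and T. Spencer, "The random walk representation of classical spin systems and correlation inequalities," *Comm. Math. Phys.*, 1982.

[15] E. H. Lieb, "Proofs of some conjectures on permanents," *J. Math. Mech.*, 1966.

[16] N. Anari, L. Gurvits, S. Oveis Gharan, and A. Saberi, "Simply exponential approximation of the permanent of positive semidefinite matrices," arXiv:1704.03486, 2017.

[17] D. Bruß and C. Macchiavello, "Optimal state estimation for d-dimensional quantum systems," *Phys. Lett. A*, 1999.

[18] J. Lee and C. Wadhwa, "Optimal purity estimation with incoherent measurements," arXiv:2609.40248, 2026.

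[19] F. Benaych-Georges and R. R. Nadakuditi, "The singular values and vectors of low rank perturbations of large rectangular random matrices," *J. Multivariate Anal.*, 2012.
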